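# Task-Completed Causal Identifiability: Trading Soft Interventions for Generic Additive Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent factors cause one another, single-node soft interventions can leave a factor mixed with its parents, however many are observed. We show that a few supervised tasks remove this ambiguity and can also replace missing interventions. The setting is a nonparametric latent causal model with positive densities, an unknown graph, an unknown nonlinear embedding, and a known noise law. Task scores are additive across factors and are observed through known links. Suppose that $k$ of $d$ scalar factors each receive one nondegenerate soft intervention, which changes the marginal laws of its unknown target and of that target's descendants. Then almost every choice of $T$ tasks on all factors identifies the factors if $k+T\ge d+2$. In smooth models, no choice does if $k+T<d$. In particular, one such intervention per node and two generic binary labels suffice for every $d$, whereas one label need not. These results follow from a counting condition that also covers sparse tasks, vector-valued factors, and nuisance confounders. We extend it to multi-node interventions when all factors are task-relevant, and to unknown links when there are enough interventions and relevant scalar factors.

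## 1 Introduction

Factors that should be used separately are often causally related. If age affects blood pressure, a learned coordinate may represent blood pressure, or blood pressure plus a function of age. Both versions have a causal mechanism, and an intervention on one is an intervention on the other. Only the first lets us edit age while holding blood pressure fixed.

Single-node soft interventions cannot remove this ambiguity (Jin & Syrgkanis, 2023). General nonparametric guarantees therefore use two hard interventions per node (von Kügelgen et al., 2023; Varıcı et al., 2024) or paired observations of the same unit (Cao et al., 2026). Task-Completed Identifiability (TCI; Anonymous, 2026) suggests that task labels could supply what environments miss. However, its Task-Relevant Rank Condition (TRC) needs the factors to be independent given the environment, so that environmental contrasts are additive. Under causal dependence only the task rows remain usable in general, and TRC then requires at least $2d$ task scores for $d$ scalar factors. TRC is also only a sufficient condition.

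We ask how much supervision completes a given collection of interventions. For a set $J$ of relevant factors, let $q(J)$ count the tasks that use some member of $J$. We compare it with a first-order deficit $\delta(J)$, which counts the directions in $J$ left unconstrained by the interventions. For scalar factors and influential single-node interventions with distinct targets, we prove

$$
q(J)\ge\delta(J)+2\ \text{ for all }J\quad\Longrightarrow\quad\text{identification for almost all tasks},
$$

$$
q(J)<\delta(J)\ \text{ for some }J\quad\Longrightarrow\quad\text{non-identification, if the model is smooth}.
$$

**Contributions.** **(i)** We give the *Task Surplus Condition* (TSC), under which generic additive tasks identify causally dependent relevant factors (Section 3.1). **(ii)** We prove the converse above by constructing equivalent models, and show that the surplus of two cannot be lowered in general (Section 3.2). **(iii)** We derive a one-for-one exchange between interventions and tasks (Section 3.3). **(iv)** Under additional conditions, we allow multi-node interventions or unknown response links (Section 4).

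## 2 Problem Setup

### 2.1 Generative Model and Observations

Let $S=(S_1,\dots,S_d)$ with $S_j\in\mathbb R^{m_j}$. Write $m_J=\sum_{j\in J}m_j$ and $m=m_{[d]}$. The factors follow a directed acyclic graph. In environment $U=e\in\{0,\dots,k\}$,

$$
p_e(s)=\prod_{j=1}^d p_{e,j}(s_j\mid s_{\mathrm{pa}(j)}),\qquad X=F(S)+\varepsilon .
$$

Each environment $e\ge1$ has one unknown target $\iota(e)$, and $p_{e,j}=p_{0,j}$ for $j\ne\iota(e)$. The new mechanism may keep all its parents. At most $\mu$ environments share a target, so $\mu=1$ means that targets are distinct. The environmental contrasts are $a_e=\log(p_e/p_0)$.

Task $\tau\in[T]$ has an additive score and a link $\lambda_\tau$:

$$
\mathbb E[Y_\tau\mid S,U]=\lambda_\tau(\eta_\tau(S)),\qquad \eta_\tau(s)=\beta_\tau+\sum_{j\in I_\tau}r_{\tau j}(s_j). \tag{1}
$$

A binary label with an additive logit is one task. Assumptions 1–3 in Appendix A give the regularity conditions, and a model satisfying them is *admissible*.

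### 2.2 Task Relevance, Equivalence, and Generic Tasks

The relevant factors are $I_*=\bigcup_\tau I_\tau$, and the nuisance factors are $N_*=[d]\setminus I_*$. Nuisance factors may be confounders, mediators, or effects of relevant ones. We write $\mathrm{An}(J)$ for $J$ together with its ancestors.

Two admissible models are *equivalent* if they have the same $P(X,U)$ and the same $P(X,U,Y_\tau)$ for every $\tau$. A candidate model chooses its own graph, targets, mechanisms, observation function, and scores. An equivalent candidate is related to the true model by a diffeomorphism $G=F^{-1}\circ\widehat F$ (Lemma 1). It *separates* the relevant factors if there are a map $\pi$ and functions $\rho_j$ with

$$
G_j(\widehat s)=\rho_j(\widehat s_{\pi(j)})\qquad(j\in I_*). \tag{2}
$$

It *identifies* them if, in addition, $\pi$ is injective, each $\rho_j$ is a diffeomorphism, and $\widehat I_\tau=\pi(I_\tau)$ for all $\tau$. Here $\widehat I_\tau$ lists the nonconstant terms of $\widehat\eta_\tau$. This is the identification target of TCI.

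**Generic tasks.** Fix the latent laws, the sets $I_\tau$, and arbitrary $C^1$ functions $r^0_{\tau j}$. For each $j$, fix a finite-dimensional space $\mathcal H_j$ of $C^1$ functions that can interpolate arbitrary values at any $n_0=2(m+2)^3$ distinct points. Polynomials of degree below $n_0$ qualify, as do these polynomials multiplied by $e^{-\|s_j\|^2}$. Put

$$
r_{\tau j}=r^0_{\tau j}+h_{\tau j},\qquad \theta=(h_{\tau j})\in\Theta=\prod_\tau\prod_{j\in I_\tau}\mathcal H_j .
$$

A statement holds *for almost all tasks* if it holds for every $\theta$ outside a Lebesgue-null subset of $\Theta$. This is prevalence in the sense of Hunt et al. (1992). Our null sets depend neither on $F$ nor on the candidate. Candidate scores need not belong to this family.

## 3 Task-Relevant Identification

### 3.1 The Environmental Deficit and TSC

For a $C^1$ map $f$ on $\mathbb R^m$ and $J\subseteq I_*$, define

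$$
\begin{aligned}
\kappa_f(J;s)&=\dim\{u_J:\ Df(s)u=0,\ u_{I_*\setminus J}=0\}\\
&=m_J+\operatorname{rank}D_{N_*}f(s)-\operatorname{rank}D_{J\cup N_*}f(s).
\end{aligned} \tag{3}
$$

This counts the motions of $S_J$ that leave $f$ unchanged to first order when nuisance factors may compensate. Let $\Omega_f$ be the open dense set on which all ranks in Eq. (3), for all $J$, are locally constant. Put $\kappa_f(J)=\max_{s\in\Omega_f}\kappa_f(J;s)$.

Let $E(J)$ be the set of environments in which the law of $S_J$ differs from its law in environment $0$. Writing $a_E=(a_e)_{e\in E}$, define

$$
\delta(J)=\kappa_{a_{E(J)}}(J),\qquad q(J)=|\{\tau:I_\tau\cap J\ne\varnothing\}|.
$$

The *Task Surplus Condition* is

$$
q(J)>\min\{\delta(J)+\mu,\ m_J\}\qquad\text{for every nonempty }J\subseteq I_*. \tag{4}
$$

**Theorem 1 (Task completion of a causal model).** *Suppose the true model is admissible and satisfies TSC. For almost all tasks, every equivalent admissible candidate separates the relevant factors, whatever the number and dimensions of its own factors. If all factors of both models have the same dimension, the candidate identifies the relevant factors.*

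**Why a surplus removes mixing.** Move the last factor in the candidate's causal order. At most $\mu$ environmental contrasts change. Meanwhile, additivity makes the change in the task scores independent of the other candidate factors. If a set $J$ of true factors is mixed, this motion produces arbitrarily large grids of points with repeated score increments. Each further grid point has at most $\delta(J)+\mu$ free coordinates but must satisfy $q(J)$ equations, so generic tasks admit no large grid of this kind.

Once the last candidate factor is resolved, the argument applies to the preceding one. The same tasks are reused at every step, which is why their number need not grow with $d$. The proof is in Appendices B.1–B.2.

### 3.2 Necessity and Sharpness

An intervention is *influential* if it changes the marginal law of its target and of each descendant of its target. This is a standard faithfulness condition (Tian & Pearl, 2001; Zhang et al., 2023). Theorem 1 does not assume it, because $E(J)$ records which laws actually change.

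**Theorem 2 (A shortage of tasks produces mixing).** *Suppose the true model is admissible, its mechanisms and scores are $C^\infty$, and its interventions are influential. Let $J\subseteq I_*$ satisfy $q(J)<\delta(J)$ and $|\mathrm{An}(J)|\ge2$. Then some equivalent admissible candidate does not separate the relevant factors. This candidate has the true factor dimensions, targets, and score functions, and possibly a denser graph.*

For scalar factors, $q(J)<\delta(J)$ already implies $|J|\ge2$. The TCI analysis leaves open when a rank deficiency is realized by an alternative model (Anonymous, 2026, Appendix B.4). Theorem 2 gives such a realization for the first-order deficit in the causal class.

For $\mu=1$, the two theorems leave a surplus of zero or one undecided. The next example shows that no criterion using only $q$ and $\delta$ can close this gap entirely.

**Proposition 1 (A surplus of one does not decide).** *Let $S_1\sim\mathcal N(0,1)$ and $S_2\mid S_1\sim\mathcal N(S_1,1)$. Environment 1 replaces the first mechanism by $\mathcal N(1,1)$, and environment 2 replaces the second by $\mathcal N(2S_1,1)$. Take $\mu=1$ and one smooth task $\eta=r_1(s_1)+r_2(s_2)$, with $r_1$ nonconstant and $r_2'>0$. Then $q(J)=1$ and $\delta(J)=0$ for all nonempty $J$.*

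*(a) If $r_2(\mathbb R)=\mathbb R$, some equivalent admissible candidate does not separate the factors.*

*(b) If $r_2$ is bounded, every equivalent admissible candidate identifies them.*

Both cases persist under small polynomial-times-Gaussian perturbations, of $r_2(s)=s$ and $r_2(s)=\arctan s$ respectively. Neither case is confined to a null set.

### 3.3 Complementarity and Selective Use

In this subsection, all factors of both models are scalar and $\mu=1$. The true interventions are influential and *nondegenerate*, meaning that $\partial a_e/\partial s_{\iota(e)}\ne0$ on a dense set. Let $Z$ be the set of untargeted nodes. The deficit then has a graphical bound.

**Corollary 1 (Exchanging interventions for tasks).** *Under these conditions,*

$$
\delta(J)\le|Z\cap J|+|Z\cap N_*\cap\mathrm{An}(J)|. \tag{5}
$$

*(a) If every node of $\mathrm{An}(I_*)$ is targeted and each relevant factor enters at least two tasks, the relevant factors are identified for almost all tasks.*

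*(b) If every task uses all relevant factors and $T\ge|Z\cap\mathrm{An}(I_*)|+2$, the same conclusion holds.*

*(c) Suppose all $T\ge1$ tasks use all $d$ factors. Identification holds for almost all tasks if $k+T\ge d+2$. It fails whenever $k+T<d$ and the mechanisms and scores are smooth.*

Nuisance factors outside $\mathrm{An}(I_*)$ thus require neither interventions nor tasks.

**Corollary 2 (Graph recovery and editing).** *Under the same conditions, suppose every factor is targeted and enters at least two tasks. For almost all tasks, every equivalent admissible candidate has the true targets up to $\pi$, and changing only its factor $\pi(j)$ changes only $S_j$. If each reference mechanism in both models depends on all its listed parents, then $\pi$ is a graph isomorphism.*

## 4 Multi-Node Environments and Unknown Links

### 4.1 Environments with Several Targets

For $R\subseteq[d]$, let $a^R$ be the vector of log-likelihood ratios of the marginal laws of $S_R$ against environment $0$. Define

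$$
\delta^\sharp(J)=\max\{\kappa_{a^R}(J):\ J\subseteq R\subseteq[d],\ a^R\text{ has a }C^1\text{ version}\}.
$$

**Theorem 3 (Multi-node interventions).** *Suppose $I_*=[d]$. In both models, allow each environment to target any set of nodes, with each node targeted by at most $\mu$ environments. Then Theorem 1 holds with $\delta^\sharp$ in place of $\delta$ in TSC.*

For example, $\delta^\sharp=0$ if the true laws are Gaussian with a common covariance and mean shifts spanning $\mathbb R^m$. It then suffices that each factor enters $\mu+1$ generic tasks, even against non-Gaussian candidates.

### 4.2 Tasks with Unknown Links

TCI assumes a known response family, which fixes the scale on which a task is additive. With enough interventions, that scale is determined by the data.

**Theorem 4 (Unknown links).** *Consider scalar factors and single-node interventions. Allow each model its own $C^2$ links with nowhere-zero derivatives, and require candidate scores to be $C^2$. Suppose $I_\tau=I_*$ for all $\tau$ and*

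$$
\max\Big\{3,\ \max_{\varnothing\ne J\subseteq I_*}\delta(J)+\mu+1\Big\}\le T\le|I_*|-2 . \tag{6}
$$

*For almost all tasks, every equivalent candidate identifies the relevant factors, and each $\widehat\eta_\tau$ is an affine function of $\eta_\tau\circ G$.*

If more tasks are available, the theorem can be applied to a subset. In the setting of Corollary 1(c), with $k=d\ge5$, three generic tasks with unknown links suffice.

## 5 Discussion and Conclusion

The supervision needed for selective use is governed by what the interventions leave unconstrained. Under the conditions of Section 3.3, each missing intervention can be replaced by one task, and two further tasks remove the mixing of factors with their ancestors.

**Limitations.** The results concern population laws and give no rates or efficient estimator. They assume an injective observation function, a known noise law, full latent support, and scores that are additive on some scale. The bound $\mu$ must hold for candidates too. Unlike TRC, TSC does not certify a particular collection of tasks, since it excludes a null set. The converse allows the candidate a denser graph, so it does not rule out identification by sparsity.

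**Future work.** Proposition 1 shows that the boundary cases involve the global shape of the scores, and their classification is open. Unknown links with sparse tasks or few interventions are also open.

## A Assumptions and Observational Equivalence

### A.1 Model Class and Assumptions

**Assumption 1 (Observations).** The map $F$ is a proper $C^1$ embedding of $\mathbb R^m$ into a Euclidean space. The noise is independent of $(S,U,Y_{1:T})$. All models share its law, whose characteristic function is nonzero on a dense set. Zero noise is allowed.

**Assumption 2 (Environments).** Every environment has positive probability. Every mechanism $p_{e,j}$ is positive and jointly $C^1$. The target structure of Section 2.1 holds in all models with the same bound $\mu$. Theorem 3 relaxes only the requirement of one target per environment.

**Assumption 3 (Tasks).** The responses are integrable and satisfy Eq. (1) with $C^1$ functions $r_{\tau j}$. The links $\lambda_\tau:\mathbb R\to\mathbb R$ are continuous and strictly monotone. All models share them, except in Theorem 4.

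### A.2 The Comparison Map

The following argument is standard (Khemakhem et al., 2020; Anonymous, 2026, Lemma 1).

**Lemma 1 (Transport).** *For equivalent models, $G=F^{-1}\circ\widehat F$ is a $C^1$ diffeomorphism carrying each $\widehat p_e$ to $p_e$. Moreover,*

$$
\widehat a_e=a_e\circ G,\qquad \widehat\lambda_\tau\circ\widehat\eta_\tau=\lambda_\tau\circ\eta_\tau\circ G .
$$

*With shared links, $\widehat\eta=\eta\circ G$.*

*Proof.* For $W\in\{1,Y_1,\dots,Y_T\}$,

$$
\mathbb E[We^{i\xi^\top X}\mathbf 1_{U=e}]=\mathbb E[e^{i\xi^\top\varepsilon}]\ \mathbb E[We^{i\xi^\top F(S)}\mathbf 1_{U=e}].
$$

By continuity and Fourier uniqueness, the signed measures $B\mapsto\mathbb E[W\mathbf 1_{F(S)\in B,\,U=e}]$ agree between the models. For $W=1$, their supports are the closed images of $F$ and $\widehat F$. The images therefore coincide, $G$ is a diffeomorphism, and $\widehat p_e=(p_e\circ G)|\det DG|$ everywhere. The Jacobian cancels in ratios. For $W=Y_\tau$, the conditional means agree almost everywhere, and hence everywhere by continuity. □

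## B Proofs of the Identification Results

We use two elementary facts.

First, adding components to $f$ cannot increase $\kappa_f(J)$, and deleting $\mu$ components increases it by at most $\mu$. This holds pointwise by Eq. (3). It passes to the maximum because $\kappa_f(J;\cdot)$ is locally constant on $\Omega_f$, so its maximum is attained on every dense subset.

Second, given finitely many continuous matrix functions, every nonempty open set contains an open box on which each of them vanishes either identically or nowhere.

### B.1 Generic Tasks Exclude Repeated Increments

The next lemma is the main step. The use of interpolation and dimension counting to obtain a null set follows the method of Sauer et al. (1991).

**Lemma 2 (Repeated increments).** *For each $C^1$ map $f$ on $\mathbb R^m$, there is a null set $\mathcal N_f\subset\Theta$ with the following property. Let $\theta\notin\mathcal N_f$, let $\varnothing\ne J\subseteq I_*$, and let $g:(-\epsilon,\epsilon)^2\to\Omega_f$ be a $C^1$ map such that:*

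*(a) $f(g(\sigma,t))$ does not depend on $t$;*

*(b) $\eta(g(\sigma,t))-\eta(g(\sigma,0))$ does not depend on $\sigma$;*

*(c) for $j\in J$, both $\partial_\sigma g_j(0,0)$ and $\partial_tg_j(0,0)$ are nonzero;*

*(d) for $j\in I_*\setminus J$, $g_j$ is a function of $\sigma$ alone or of $t$ alone.*

*Then $q(J)\le\kappa_f(J)$.*

*Proof.* Fix $J$ with $q(J)>\kappa_f(J)$. Fix a partition $I_*\setminus J=A\cup B$, where $A$ will contain the functions of $\sigma$ and $B$ the functions of $t$. There are finitely many such choices, so it suffices to exclude a null set for each. Choose a set $Q$ of exactly $\kappa_f(J)+1\le m+1$ tasks, each using some factor in $J$.

**Step 1: Local parametrization.** Let $s^*\in\Omega_f$ and $\kappa=\kappa_f(J;s^*)\le|Q|-1$. Near $s^*$, the map $(s_J,s_A,s_B,f)$ has constant rank. By Eq. (3), this rank exceeds that of $(s_A,s_B,f)$ by $\kappa$.

Choose a maximal family of components of $(s_A,s_B,f)$ with independent differentials at $s^*$. Extend it by $\kappa$ scalar coordinates $x(s)$ of $s_J$ to a maximal such family for $(s_J,s_A,s_B,f)$. By the constant rank theorem, there are a neighborhood $O$ of $s^*$ and a $C^1$ map $\Gamma$, defined on an open set, with

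$$
s_J=\Gamma\big(x(s),s_A,s_B,f(s)\big)\qquad(s\in O). \tag{7}
$$

Countably many such neighborhoods cover $\Omega_f$, and none depends on $\theta$. Fix one of them.

**Step 2: Counting grids.** Set $L=m+1$ and $M=L(2m+1)+1$. Let $\omega$ collect the variables

$$
z^n\in\mathbb R^m,\qquad y^l\in\mathbb R^{m_B},\qquad c^l\in\mathbb R^Q,\qquad x^{nl}\in\mathbb R^\kappa\qquad(n\in[M],\ l\in[L]).
$$

Define values of the relevant factors by $z^{n0}=z^n_{I_*}$ and, for $l\ge1$,

$$
z^{nl}_A=z^n_A,\qquad z^{nl}_B=y^l,\qquad z^{nl}_J=\Gamma\big(x^{nl},z^n_A,y^l,f(z^n)\big).
$$

Restrict $\omega$ to the open set where these values are defined and where, for each $j\in J$, the $M(L+1)\le n_0$ points $z^{nl}_j$ are pairwise distinct. Consider the $C^1$ map

$$
\Phi(\theta,\omega)=\big(\eta_Q(z^{nl})-\eta_Q(z^{n0})-c^l\big)_{n\in[M],\,l\in[L]}\in\mathbb R^{ML|Q|}.
$$

Its derivative in $\theta$ is surjective. Indeed, given $(\tau,n,l)$, choose $j\in I_\tau\cap J$. Choose $h\in\mathcal H_j$ equal to one at $z^{nl}_j$ and to zero at the other grid values of factor $j$. Adding $h$ to $r_{\tau j}$ changes exactly the $(\tau,n,l)$ component of $\Phi$.

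Thus $\Phi^{-1}(0)$ is empty or a $C^1$ manifold. In the latter case,

$$
\begin{aligned}
\dim\Phi^{-1}(0)-\dim\Theta&=Mm+L(m_B+|Q|)+ML(\kappa-|Q|)\\
&\le Mm+L(2m+1)-ML=-1 .
\end{aligned}
$$

Its projection to $\Theta$ is therefore null. Let $\mathcal N_f$ be the countable union of these projections.

**Step 3: Extracting a grid from $g$.** Suppose $g$ satisfies (a)–(d) with this $J,A,B$. Shrink its domain so that its image lies in one of the neighborhoods $O$. For each $j\in J$, choose a linear functional $\alpha_j$ that is nonzero on both vectors in (c). After shrinking again, neither partial derivative of $\alpha_j g_j$ vanishes.

Consider choices of $\sigma_1,\dots,\sigma_M$ and $t_0,\dots,t_L$. For $(n,l)\ne(n',l')$, the difference

$$
\alpha_jg_j(\sigma_n,t_l)-\alpha_jg_j(\sigma_{n'},t_{l'})
$$

is strictly monotone in $\sigma_n$ if $n\ne n'$, and in $t_l$ otherwise. Hence almost every choice makes the points $g_j(\sigma_n,t_l)$ pairwise distinct for every $j\in J$.

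For such a choice, take $z^n=g(\sigma_n,t_0)$, $y^l=g_B(0,t_l)$, and $x^{nl}=x(g(\sigma_n,t_l))$. Conditions (a) and (d) and Eq. (7) give $z^{nl}=g_{I_*}(\sigma_n,t_l)$. Condition (b) supplies vectors $c^l$ with $\Phi(\theta,\omega)=0$. Therefore $\theta\in\mathcal N_f$. □

### B.2 Proof of Task-Relevant Factor Identification

Write $D_b$ for differentiation in candidate factor $b$, and $D_{-b}$ for differentiation in all other candidate factors.

**Lemma 3 (Resolving one candidate factor).** *Let $\theta\notin\mathcal N_f$. Suppose $\eta\circ G$ is additive in the candidate factors and $f\circ G$ does not depend on $\widehat s_b$. Suppose also that $q(J)>\kappa_f(J)$ for every nonempty $J\subseteq\{j\in I_*:D_bG_j\not\equiv0\}$. Then*

$$
D_bG_j\equiv0\quad\text{or}\quad D_{-b}G_j\equiv0\qquad\text{for each }j\in I_*. \tag{8}
$$

*Proof.* Suppose both derivatives of some relevant $G_j$ are nonzero at a point. This holds on an open set. Within it, choose a box contained in $G^{-1}(\Omega_f)$ on which every $D_bG_i$ and $D_{-b}G_i$, $i\in I_*$, vanishes identically or nowhere. Let $J\ni j$ be the set of relevant indices for which neither vanishes.

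Fix $\widehat s$ in the box. A finite union of proper subspaces does not cover a vector space. Hence there are $v$ supported on factor $b$ and $w$ supported off factor $b$ with $DG_i(\widehat s)v\ne0$ and $DG_i(\widehat s)w\ne0$ for all $i\in J$. The map $g(\sigma,t)=G(\widehat s+\sigma w+tv)$ satisfies all hypotheses of Lemma 2. This gives $q(J)\le\kappa_f(J)$, a contradiction.

The open sets $\{D_bG_j\ne0\}$ and $\{D_{-b}G_j\ne0\}$ are therefore disjoint. They cover $\mathbb R^m$ because $DG$ is invertible. By connectedness, one is empty. □

*Proof of Theorem 1.* Exclude the sets $\mathcal N_{a_E}$ for all $E\subseteq[k]$, and the null set on which some $r_{\tau j}$ with $j\in I_\tau$ is constant. Number the candidate factors in a topological order.

**Step 1: Backward induction.** We prove Eq. (8) for every $b$, beginning with the last. Assume it holds for all $c>b$. Let

$$
f=(a_e:\ \widehat\iota(e)<b).
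$$

Each $\widehat a_e$ depends only on its target and that target's parents. By Lemma 1, $f\circ G$ does not depend on $\widehat s_b$.

Let $J$ be a nonempty subset of $\{j\in I_*:D_bG_j\not\equiv0\}$. The induction hypothesis gives $D_cG_J\equiv0$ for all $c>b$. Thus $S_J$ is a function of $\widehat S_{\le b}$. An environment with $\widehat\iota(e)>b$ leaves the law of $\widehat S_{\le b}$ unchanged, so it does not belong to $E(J)$.

Consequently, $f$ contains all components of $a_{E(J)}$ except those with $\widehat\iota(e)=b$, of which there are at most $\mu$. By TSC,

$$
\kappa_f(J)\le\min\{\delta(J)+\mu,\ m_J\}<q(J). \tag{9}
$$

Lemma 3 gives Eq. (8) for $b$.

**Step 2: Separation.** For each relevant $j$, some $D_bG_j$ is not identically zero. By Eq. (8), $G_j$ depends on that factor alone. This proves Eq. (2).

**Step 3: Equal dimensions.** This step follows Anonymous (2026, Appendix B.2). If $\pi(i)=\pi(j)$ for $i\ne j$, the corresponding rows of $DG$ are supported on half as many columns, contradicting invertibility. So $\pi$ is injective.

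Each $\rho_j$ is a surjective local diffeomorphism. The set $G^{-1}\{s:s_j=y\}$ is connected and projects onto the discrete set $\rho_j^{-1}(y)$, which must therefore be a single point. Hence $\rho_j$ is a diffeomorphism. Finally,

$$
\widehat\eta_\tau(\widehat s)=\beta_\tau+\sum_{j\in I_\tau}r_{\tau j}\big(\rho_j(\widehat s_{\pi(j)})\big)
$$

depends on exactly the factors in $\pi(I_\tau)$. □

### B.3 Graphical Bounds and Graph Recovery

*Proof of Corollary 1.* Let $V=J\cup(N_*\cap\mathrm{An}(J))$. Influence gives $E(J)=\{e:\iota(e)\in\mathrm{An}(J)\}$. These contrasts depend only on $s_{\mathrm{An}(J)}$, so in Eq. (3) we may take $u$ supported on $V$.

Consider the Jacobian rows of the environments targeting $V$, restricted to the columns of their targets. In a topological order, this matrix is triangular. Its diagonal is nonzero on an open dense set. On that set, the kernel within $\mathbb R^V$ has dimension at most $|Z\cap V|$, which proves Eq. (5).

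Parts (a) and (b), and the first claim of (c), now follow from Theorem 1. If $k+T<d$, then $\delta([d])\ge d-k>T=q([d])$, and Theorem 2 applies. □

*Proof of Corollary 2.* Corollary 1(a) identifies all factors, which gives the editing claim. Fix a topological order of the candidate. Environment $e$ changes the law of $S_{\iota(e)}$, so $\widehat\iota(e)\le\pi(\iota(e))$. Both sides define bijections onto $[d]$, so equality holds for every $e$.

If $i\to j$ is a true edge, the environment targeting $i$ changes the law of $S_j$. Hence $\pi(i)<\pi(j)$, and the order is topological for both models. In each model, a reference mechanism is then the conditional law of a factor given all its predecessors. Its parents are exactly the predecessors on which this law depends. Factor-wise diffeomorphisms preserve that set. □

### B.4 Multi-Node Interventions

*Proof of Theorem 3.* Exclude $\mathcal N_f$ for every subvector $f$ of every $a^R$ that has a $C^1$ version, and exclude constant task terms as before. We repeat the backward induction.

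At step $b$, let $R$ be the set of $j$ for which $G_j$ depends only on $\widehat s_{\le b}$. Since all factors are relevant, the induction hypothesis shows that every other $G_j$ depends only on $\widehat s_{>b}$. Thus $G$ is a product of two maps, and $G_R$ is a diffeomorphism in $\widehat s_{\le b}$. It follows that $a^R$ has a $C^1$ version, given by

$$
a^R_e\circ G_R=\sum_{c\le b}\log\frac{\widehat p_{e,c}}{\widehat p_{0,c}} .
$$

The right side does not depend on $\widehat s_b$ unless environment $e$ targets $b$ in the candidate. Delete those components, at most $\mu$ of them, to obtain $f$. For every nonempty $J\subseteq R$,

$$
\kappa_f(J)\le\min\{\delta^\sharp(J)+\mu,\ m_J\}<q(J).
$$

Lemma 3 completes the induction. Steps 2 and 3 of the proof of Theorem 1 are unchanged. □

### B.5 Unknown Links

*Proof of Theorem 4.* By Lemma 1, $\widehat\eta_\tau=\varphi_\tau\circ\eta_\tau\circ G$, where $\varphi_\tau=\widehat\lambda_\tau^{-1}\circ\lambda_\tau$. This function is $C^2$, with nonzero derivative, on an open interval containing the range of $\eta_\tau$. We show that it is affine on that range.

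**Step 1: Two generic properties.** Besides the null set of Theorem 1, we exclude a null set to ensure the following.

*(G1) For $j\in I_*$ and $\tau\ne\tau'$, the curve $(r_{\tau j},r_{\tau'j})$ maps no nontrivial interval into a line.* By interpolation, collinearity at three fixed distinct rational points is a null event. Property (G1) implies that each $r'_{\tau j}$ is nonzero on an open dense set. It also implies that $r'_{\tau j}/r'_{\tau'j}$ is nonconstant on every nontrivial interval where it is defined.

*(G2) All $T\times T$ minors of $D_{I_*}\eta$ are nonzero on an open dense set.* Interpolation shows that the points where some $h\in\mathcal H_j$ has nonzero derivative are dense. Choose a countable dense set of states whose relevant coordinates are such points. At each of these states, $\theta\mapsto D_{I_*}\eta(s)$ is an affine surjection onto the space of matrices. The vanishing of a minor there is a null event.

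**Step 2: One candidate factor moves only one relevant factor.** Let $b$ be the last candidate factor, in a topological order, with $\partial_bG_{I_*}\not\equiv0$. Let $f=(a_e:\widehat\iota(e)<b)$. Since $G_{I_*}$ depends only on $\widehat s_{\le b}$, the argument for Eq. (9) gives $\kappa_f(J)<T=q(J)$ for every nonempty $J\subseteq I_*$.

Call an open box *good* if it has three properties:

- $G$ maps it into $\Omega_f$ and into the set where the minors in (G2) and all $r'_{\tau j}$ are nonzero.
- $D_{-b}\widehat\eta$ has constant rank on it.
- Each $\partial_bG_j$, $j\in I_*$, vanishes on it identically or nowhere.

Every nonempty open set contains a good box. Fix one on which $B=\{j\in I_*:\partial_bG_j\ne0\}$ is nonempty.

We claim that $DG_j\,w=0$ on the box whenever $j\in B$, $w_b=0$, and $D\widehat\eta\,w=0$. Suppose this fails at $\widehat s$. Constant rank gives a curve $\gamma(\sigma)$ through $\widehat s_{-b}$, tangent to $w$, along which $\widehat\eta(\gamma(\sigma),\widehat s_b)$ is constant. Put $g(\sigma,t)=G(\gamma(\sigma),\widehat s_b+t)$. Since $\widehat\eta$ is additive and each $\varphi_\tau$ is injective, $\eta\circ g$ does not depend on $\sigma$.

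Pass to a small square on which $\partial_\sigma g_j\ne0$ and every $\partial_\sigma g_i$ vanishes identically or nowhere, and recenter it. Lemma 2 applies with $J=\{i\in B:\partial_\sigma g_i\ne0\}$. This contradicts $\kappa_f(J)<q(J)$ and proves the claim.

Thus $dG_j\in\operatorname{span}(d\widehat s_b,d\widehat\eta_1,\dots,d\widehat\eta_T)$ for $j\in B$. Suppose $B$ contains distinct $j,j'$. Eliminating $d\widehat s_b$ expresses a nonzero combination of $ds_j$ and $ds_{j'}$ as $\sum_\tau c_\tau\,d\eta_\tau$. The other $|I_*|-2\ge T$ relevant columns force $c=0$ by (G2), a contradiction. Hence $B=\{j\}$. Property (G2) also shows that $(s_j,\eta)\circ G$ is a submersion on the box.

**Step 3: Local affinity.** With $s=G(\widehat s)$, differentiation in $\widehat s_b$ gives

$$
\widehat r'_{\tau b}(\widehat s_b)=\varphi_\tau'(\eta_\tau(s))\,r'_{\tau j}(s_j)\,\partial_bG_j(\widehat s)\ne0 . \tag{10}
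$$

Take any three tasks, labeled $1,2,3$. By the submersion property, the values $(z,x)=(s_j,\eta(s))$ attained on the box include a product of open intervals around each attained value. On such a product, Eq. (10) places the point

$$
\left(\frac{\varphi_1'(x_1)\,r'_{1j}(z)}{\varphi_3'(x_3)\,r'_{3j}(z)},\ \ \frac{\varphi_2'(x_2)\,r'_{2j}(z)}{\varphi_3'(x_3)\,r'_{3j}(z)}\right)
$$

on the $C^1$ curve $(\widehat r'_{1b}/\widehat r'_{3b},\ \widehat r'_{2b}/\widehat r'_{3b})$, whose image has planar measure zero.

Fix $x_2$ and $x_3$. By (G1), the second coordinate covers a nontrivial interval as $z$ varies. If $\varphi_1'$ were nonconstant on its interval, then for each $z$ the first coordinate would cover a nontrivial interval as $x_1$ varies. Fubini's theorem would give the curve positive measure. So $\varphi_1'$ is constant there.

Since the labels were arbitrary, $\varphi_\tau''\circ\eta_\tau\circ G=0$ on the box for every $\tau$. In particular, each $\varphi'_\tau\circ\eta_\tau\circ G$ is constant on the box. Equation (10) now shows that $(r'_{2j}/r'_{3j})\circ G_j$ depends only on $\widehat s_b$. For fixed $\widehat s_b$, the values of $G_j$ form a connected set on which this ratio is constant. By (G1), that set is a point. Hence $D_{-b}G_j=0$ on the box.

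**Step 4: Globalization.** Choose $j\in I_*$ for which the open set $\mathcal A=\{\partial_bG_j\ne0\}$ is nonempty. The union of the good boxes in $\mathcal A$ is dense in $\mathcal A$, so $D_{-b}G_j=0$ on $\overline{\mathcal A}$. Since $DG_j$ never vanishes, $\overline{\mathcal A}=\mathcal A$. Thus $\mathcal A$ is the whole space.

Step 3 now gives $\varphi_\tau''\circ\eta_\tau\circ G=0$ on a dense set, and hence everywhere. Each $\varphi_\tau$ is therefore affine, with nonzero slope, on the range of $\eta_\tau$. It follows that $\eta\circ G$ is additive, with the same nonconstant terms as $\widehat\eta$. The proof of Theorem 1 applies. □

## C Comparison with Prior Results and Lower Bounds

### C.1 Relation to Prior Identifiability Results

| Approach | Information and restrictions | Relation to the present results |
|---|---|---|
| TCI (Anonymous, 2026) | Conditionally independent factors; at least two contrasts per relevant scalar factor | We allow any acyclic graph and prove a converse. TRC is explicit and permits environments that all modulate every factor, so neither result contains the other. |
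| Additive decoders (Lachapelle et al., 2023b) | A second-order rank condition on an additive map | Applied to task scores, the condition needs $2d$ tasks and takes no credit for interventions. |
| Hard interventions (von Kügelgen et al., 2023; Varıcı et al., 2024) | Two hard interventions per node for general $d$ | Corollary 2 uses one soft intervention per node and two generic additive tasks. |
| Soft and general environments (Jin & Syrgkanis, 2023; Ng et al., 2025) | Sufficiently diverse mechanism changes | Mixing with surrounding parents remains. Tasks remove it under TSC. |
| Paired interventions (Cao et al., 2026) | Observations of the same unit before and after intervention | We use unpaired laws. |
| Task sparsity (Lachapelle et al., 2023a; Zheng et al., 2026; Park et al., 2026) | Sparse task supports and a sparsity criterion for the learner | Our tasks may all use every factor, and the candidate need not be sparse. |

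Removing nodes in reverse causal order is a common device, used recently by Cao et al. (2026). Here it is applied to the candidate's order, with Lemma 2 supplying each step.

### C.2 Constructing an Equivalent Model from a Task Shortage

Anonymous (2026, Appendix C.2) obtains mixing in an example from a measure-preserving flow that fixes the logits. With only one free direction, a local construction cannot preserve the measure. We instead change the reference density while keeping every environment a single-node intervention.

*Proof of Theorem 2.* Let $A=\mathrm{An}(J)$, and choose a topological order that lists $A$ first. By influence, $E:=E(J)=\{e:\iota(e)\in A\}$. The contrasts $a_E$ depend only on $s_A$. Let $p$ be the density of $S_A$ in environment $0$. Let $x$ be a scalar coordinate of the last factor of $A$.

**Step 1: A direction preserving the contrasts and scores.** On a nonempty open subset of $\mathbb R^{m_A}$, we have $\kappa_{a_E}(J;s)=\delta(J)$. There, consider the linear system

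$$
Da_E\,u=0,\qquad u_{(A\cap I_*)\setminus J}=0,\qquad \sum_{j\in J\cap I_\tau}Dr_{\tau j}\,u_j=0\quad(\tau\in[T]).
$$

The last group contains at most $q(J)<\delta(J)$ nontrivial equations. So the system has a solution with $u_J\ne0$ at every point.

On a smaller open set the system has constant rank. It then has a smooth solution field $\xi$ for which some scalar component of some $\xi_j$, $j\in J$, never vanishes. Choose a relatively compact flow box $O$, with coordinates $(y_1,y')$ in which $\xi=\partial/\partial y_1$. Motion along $\xi$ preserves $a_E$ and every task score. It changes that scalar coordinate of $s_j$ strictly monotonically.

**Step 2: A density perturbation compatible with the interventions.** We find a nonzero $\psi\in C_c^\infty(O)$ such that, along every line parallel to the $x$-axis,

$$
\int(\exp(a_e)-1)\operatorname{div}(\psi\xi)\,dx=0\qquad(e\in E). \tag{11}
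$$

We use Gromov's counting argument for underdetermined linear differential equations (Gromov, 1986, Section 2.3.8), which we give in full.

Let $P_e\psi=(\exp(a_e)-1)\operatorname{div}(\psi\xi)$. We seek linear differential operators $K_0$ and $(K_e)_{e\in E}$, of order at most $\nu$, with $P_eK_0=\partial_xK_e$. After taking formal adjoints, this becomes

$$
K_0^*P_e^*+K_e^*\partial_x=0\qquad(e\in E).
$$

Write each unknown adjoint as $\sum_{|\alpha|\le\nu}c_\alpha\partial^\alpha$. The unknown coefficients stand on the left and are never differentiated. At each point, the requirement is therefore a homogeneous linear system with

$$
(|E|+1)\binom{\nu+m_A}{m_A}\ \text{ unknowns}\qquad\text{and at most}\qquad|E|\binom{\nu+1+m_A}{m_A}\ \text{ equations}.
$$

For large $\nu$, there are more unknowns than equations. On a small open subset of $O$ where the system has constant rank, choose a smooth nonzero solution.

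We have $K_0\ne0$. Otherwise $K_e^*\partial_x=0$, which forces every $K_e=0$. Choose a test function $\chi$ on this subset with $\psi:=K_0\chi\ne0$. Then $P_e\psi=\partial_x(K_e\chi)$, which gives Eq. (11).

**Step 3: Transport along the flow lines.** For small $\epsilon>0$, the function $\widehat p=p+\epsilon\operatorname{div}(\psi\xi)$ is a positive probability density. Let $\widetilde p$ and $\widetilde\psi$ be the densities of $p\,ds_A$ and $\psi\,ds_A$ in the flow-box coordinates. The density of $\widehat p\,ds_A$ in those coordinates is $\widetilde p+\epsilon\,\partial_{y_1}\widetilde\psi$.

Let $\Pi$ be a smooth primitive of $\widetilde p$ in $y_1$. Define $H(y)=(H_1(y),y')$ by

$$
\Pi(H_1(y),y')=\Pi(y)+\epsilon\widetilde\psi(y).
$$

For fixed $y'$, both $\Pi$ and $\Pi+\epsilon\widetilde\psi$ have positive derivative in $y_1$, and they have the same range. Hence $H$ is a smooth diffeomorphism. It moves exactly the points where $\psi\ne0$, and it carries $\widehat p$ to $p$. Extend $H$ by the identity outside $O$, and set $G=(H,\mathrm{id})$. By Step 1, $a_E\circ G=a_E$ and $\eta\circ G=\eta$.

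**Step 4: Admissibility.** Define the candidate by $\widehat S=G^{-1}(S)$ and $\widehat F=F\circ G$, keeping $U$, the responses, and the noise. All observable laws and all score functions are unchanged. Give the candidate the complete graph in the chosen order.

For $i\notin A$, its mechanisms are $p_{e,i}(\widehat s_i\mid G(\widehat s)_{\mathrm{pa}(i)})$. These change only when $\iota(e)=i$.

The density of $\widehat S_A$ is $\widehat p$ for $e\notin E$, and $\exp(a_e)\,\widehat p$ for $e\in E$. Let $\widehat p_{0,i}$ be the successive conditional densities of $\widehat p$. They are positive and smooth, because $\widehat p-p$ is smooth and compactly supported.

Fix $e\in E$ and put $i=\iota(e)$. Integrate $(\exp(a_e)-1)\widehat p$ over factor $i$ and all later factors of $A$. The term containing $p$ integrates to zero because $p_{e,i}$ is a conditional density. The perturbation integrates to zero by Eq. (11), since $x$ is one of the integration variables. As $a_e$ involves no factor later than $i$, we obtain

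$$
\int\exp(a_e)\,\widehat p_{0,i}\,d\widehat s_i=1 .
$$

Thus environment $e$ replaces only $\widehat p_{0,i}$, by the conditional density $\exp(a_e)\,\widehat p_{0,i}$. The candidate is admissible and has the true targets.

**Step 5: Mixing.** We have $G_j(\widehat s)=\widehat s_j$ whenever $\widehat s_A$ lies outside a compact set. If $G_j$ depended on a single factor, that factor would have to be $j$. Since $|A|\ge2$, sending another factor of $A$ to infinity would then give $G_j(\widehat s)=\widehat s_j$ everywhere. But $G_j(\widehat s)\ne\widehat s_j$ wherever $\psi\ne0$. Hence Eq. (2) fails. □

### C.3 The Boundary Example

*Proof of Proposition 1.* The contrasts are $a_1=s_1-\tfrac12$ and $a_2=s_1s_2-\tfrac32s_1^2$. Both interventions are influential and nondegenerate, so Eq. (5) gives $\delta=0$.

(a) Take

$$
G(\widehat s)=\big(\widehat s_1,\ r_2^{-1}(r_2(\widehat s_2)+\widehat s_1)\big),\qquad \widehat F=F\circ G .
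$$

The candidate mechanisms are $p_{e,1}(\widehat s_1)$ and $p_{e,2}(G_2(\widehat s)\mid\widehat s_1)\,\partial_2G_2(\widehat s)$, so the targets are unchanged. The score $\eta\circ G=(r_1(\widehat s_1)+\widehat s_1)+r_2(\widehat s_2)$ is additive. However, $G_2$ depends on both factors.

(b) An equivalent candidate has total dimension two and two distinct targets, so it has two scalar factors. Order them topologically.

If environment 2 targeted the first factor, then $a_2\circ G$ would be a function of $\widehat s_1$. Its law would be the same in environments 0 and 1. But the means of $a_2(S)$ in these environments are $-\tfrac12$ and $-1$.

So environment 1 targets the first factor, and $G_1=\widehat a_1+\tfrac12$ depends only on $\widehat s_1$. Since $G$ is a diffeomorphism, $G_1$ is strictly monotone and each $G_2(\widehat s_1,\cdot)$ maps onto $\mathbb R$. Additivity of $\eta\circ G$ gives

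$$
r_2(G_2(\widehat s))=\chi(\widehat s_1)+\widehat r_2(\widehat s_2)
$$

for some function $\chi$. Taking the supremum over $\widehat s_2$ gives $\sup r_2=\chi(\widehat s_1)+\sup\widehat r_2$. The left side is finite, so $\chi$ is constant. As $r_2$ is injective, $G_2$ depends only on $\widehat s_2$. Step 3 of the proof of Theorem 1 then gives identification. □
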